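# Global-Local Shrinkage Priors for Exact Minimax Estimation of Sparse Normal Mean Vectors in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns estimation of $n$ normal mean vectors of dimension $k$, of which at most $q=o(n)$ are nonzero. Qin and Ghosh (2024) obtained the exact asymptotic minimax error for fixed $k$ and Mahalanobis loss, and attained it when $q$ and the covariance matrix are known. We find the exact error for every dimension, every covariance matrix and every quadratic loss. A global-local prior with blockwise local scales attains it without knowledge of $q$, under Mahalanobis and Euclidean losses simultaneously. Priors with one local scale per vector can miss it by an unbounded factor. Under Euclidean loss, a thresholding rule attains the same error when the covariance matrix is also unknown, however large $k$ is relative to $n$.

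## 1 Introduction

Many experiments record a vector of measurements on each of a large number of units, and only a few of the units carry a signal. Gene expression observed across many tissues or time points is one example. The measurements on a unit are usually correlated, and there may be many of them. For scalar observations with unit variance, Donoho et al. (1992) showed that the minimax error for $n$ means with at most $q=o(n)$ nonzero entries is $2q\log(n/q)(1+o(1))$.

Global-local priors, of which the horseshoe of Carvalho et al. (2010) is the best known, reach this benchmark. The rate is due to van der Pas et al. (2014), and the exact constant to Ghosh and Chakrabarti (2017). More recently, Han (2026) compared such priors at higher orders, and Wakayama (2026) obtained the exact constant with unknown sparsity and an unknown common variance. Bandyopadhyay and Ghosh (2026) gave rates under unequal unknown variances. All of these papers treat scalar means.

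The work closest to ours is Qin and Ghosh (2024). They showed that, for vectors of fixed dimension $k$ under Mahalanobis loss, the minimax error is again $2q\log(n/q)(1+o(1))$. They attained it by global-local priors that use $q$ and the covariance matrix $\Sigma$. Their Remark 1 leaves the Euclidean error undetermined within a constant factor.

When $\Sigma=I$, the problem is also known as block-sparse denoising. The order $q\{k+\log(n/q)\}$ is known there (Lounici et al., 2011; Abramovich and Grinshtein, 2013). Exact constants are known for fixed $k$ as $q/n\to0$, and for fixed $q/n$ as $k\to\infty$ (Donoho et al., 2013; Taeb et al., 2013; Dey and Donoho, 2025). We are not aware of an exact result for a general covariance matrix of growing dimension.

Our first result is the exact minimax error under the sole assumption $q/n\to0$. The dimension, the covariance matrix and the quadratic loss may vary with $n$ in any manner. In general, the answer depends on the whole spectrum of the noise.

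Next, we attain this error by a posterior mean. The prior retains the usual heavy-tailed local variance, but divides it at random among blocks of principal components. The global parameter can be estimated from the data. We also show that the estimators of Qin and Ghosh (2024) need not even have the right rate in this setting.

Finally, we show that under Euclidean loss there is no first-order cost to knowing neither $q$ nor $\Sigma$. No structure on $\Sigma$ and no relation between $k$ and $n$ is needed.

Several ingredients come from earlier work. Dirichlet allocation of a variance appears in Bhattacharya et al. (2015) and Zhang et al. (2022), and a closely related grouped prior appears in Boss et al. (2024). Slowly growing blocks are standard in adaptive estimation (Cavalier and Tsybakov, 2001), and Cai (1999) calibrated block thresholds by the chi-square large deviation exponent. Our lower bound optimizes prior variances in the manner of Pinsker (1980). Using the rule of Benjamini and Hochberg (1995) for sharp adaptation to sparsity is the idea of Abramovich et al. (2006).

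Section 2.1 gives the minimax error, and Section 2.2 treats global-local priors. Section 3 deals with an unknown covariance matrix, and Section 4 contains closing remarks. The lemmas are in Appendix A, and the theorems are proved in Appendix B.

## 2 Point Estimation under a Known Covariance Matrix

### 2.1 Asymptotic Minimax Error under a General Quadratic Loss

Let $X_i\sim N_k(\theta_{0i},\Sigma)$, $i=1,\dots,n$, be independent, with $\Sigma$ positive definite. Let $L_0[q]$ be the set of arrays $\{\theta_{0i}\}$ with at most $q\ge1$ nonzero vectors. We often call the vectors rows. For a nonzero positive semidefinite matrix $A$, write $|v|_A^2=v^\top Av$ and
$$R(\hat\theta)=\sup_{\{\theta_{0i}\}\in L_0[q]}\sum_{i=1}^nE|\hat\theta_i-\theta_{0i}|_A^2 .$$
Mahalanobis loss is $A=\Sigma^{-1}$ and Euclidean loss is $A=I$. The Euclidean norm is denoted by $\|\cdot\|$.

All of $q,k,\Sigma,A$ may depend on $n$. Throughout the paper we assume that
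$$\ell:=\log(n/q)\to\infty .$$

Let $w_1\ge\dots\ge w_k\ge0$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, and let $h(t)=t-\log(1+t)$ for $t\ge0$. Define
$$T=\sum_jw_j,\qquad H(x)=\max\Big\{\sum_jw_jt_j:\ t_j\ge0,\ \sum_jh(t_j)\le2x\Big\},\qquad V(x)=\max\{T,H(x)\}.\tag{1}$$
The maximum in $H(x)$ is attained at $t_j=uw_j/(1-uw_j)$, where $u\in(0,1/w_1)$ makes the constraint an equality. Computing $H$ therefore requires solving one scalar equation. We write $V=V(\ell)$.

**Theorem 1.** *For arbitrary sequences $k$, $\Sigma$ and $A$,*
$$\inf_{\hat\theta}R(\hat\theta)=q\max\{T,H(\ell)\}(1+o(1)).$$

Here $T$ is the error made on a large signal whose position is known. The quantity $H(\ell)$ is the squared size of the largest signal that can remain hidden among the null rows.

**Remark 1.** Lemma 1 gives
$$2w_1\ell\le H(\ell)\le2w_1\ell+2\sqrt{w_1T\ell}.$$
Hence $V\sim2w_1\ell$ when $T/w_1=o(\ell)$. For fixed $k$, this recovers Theorem 1 of Qin and Ghosh (2024), and gives $2\lambda_{\max}(\Sigma)q\ell$ under Euclidean loss. If $T/w_1\ge8\ell$, then $V=T$.

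Under Mahalanobis loss all the $w_j$ equal one, and
$$V=k\max\{1,h^{-1}(2\ell/k)\}.$$
For that loss, the value $2q\ell$ is correct if and only if $k=o(\ell)$.

### 2.2 Minimax Estimation under Global-Local Priors

Fix a matrix $C$ with $CC^\top=\Sigma$, and put $Y_i=C^{-1}X_i$ and $\mu_i=C^{-1}\theta_i$. Divide $\{1,\dots,k\}$ into $B$ consecutive blocks, of sizes $k_b=b^2$ for $b<B$ and $1\le k_B\le B^2$. A subscript $b$ on a vector denotes its $b$th block. The model is

- (i) $Y_i\mid\mu_i\overset{ind}{\sim}N_k(\mu_i,I)$;
- (ii) $\mu_{ib}\mid\lambda_i^2,\phi_i\overset{ind}{\sim}N_{k_b}(0,\tau\lambda_i^2\phi_{ib}I)$, where $0<\tau\le1$;
- (iii) $\lambda_i^2$ has probability density $\pi$, and $\phi_i\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_B)$ with $\alpha_b=\alpha b^{-4}/\sum_{r\le B}r^{-4}$, all independently.

When $B=1$, we set $\phi_{i1}=1$, which gives the usual global-local prior. We impose two regularity conditions.

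- (I) The density $\pi$ and the number $\alpha\in(0,1]$ are fixed. For some $0<a<2$ and $m,M>0$,
$$\pi(u)\le Mu^{\alpha-1}(1+u)^{-a-\alpha}\quad(u>0),\qquad \pi(u)\ge mu^{-a-1}\quad(u\ge1).$$
- (II) $C^\top AC=\mathrm{diag}(w_1,\dots,w_k)$ with $w_1\ge\dots\ge w_k$.

Condition (I) holds for the horseshoe, with $a=\alpha=1/2$. With a suitable $\alpha$, it holds for every beta prime density of tail index $a<2$. This includes the density underlying the Exponential-Inverse-Gamma prior of Qin and Ghosh (2024).

For any given $A$, condition (II) can be met by the choice of $C$. Suppose the columns of $C$ are the eigenvectors of $\Sigma$, multiplied by the square roots of the eigenvalues and arranged in decreasing order of eigenvalue. Then (II) holds for both $A=\Sigma^{-1}$ and $A=I$. The prior does not otherwise involve the loss.

We consider two choices of the global parameter. The first is a deterministic sequence with
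$$\tau^a=o(q/n),\qquad a\log(1/\tau)=\ell(1+o(1)).\tag{2}$$
The choice of Qin and Ghosh (2024) satisfies (2).

The second choice does not use $q$. Let
$$U_i=U(Y_i)=\sum_{b=1}^B\Big[\frac{k_b}2\,h\Big(\big(\|Y_{ib}\|^2/k_b-1\big)_+\Big)-2\log b\Big]_+,\qquad p_i=\min\{1,e^{3\sqrt{U_i}-U_i}\}.$$
With $p_{(1)}\le\dots\le p_{(n)}$, define
$$\hat q=\max\Big(\{1\}\cup\Big\{j:p_{(j)}\le\frac j{8n}\Big\}\Big),\qquad \omega(j)=\frac{j}{n\log(en/j)},\qquad \hat\tau=\omega(\hat q)^{1/a}.\tag{3}$$

Write $E_\tau(\cdot\mid X)$ for posterior expectation at a given value of $\tau$. The estimator is $\hat\theta_i^{GL}=E_\tau(\theta_i\mid X_i)$.

**Theorem 2.** *Assume (I) and (II), and let $\tau$ either satisfy (2) or equal $\hat\tau$. For arbitrary sequences $k$ and $\Sigma$,*
$$R(\hat\theta^{GL})=q\max\{T,H(\ell)\}(1+o(1)).$$
*In particular, one estimator, which does not use $q$, is exactly asymptotically minimax under both Mahalanobis and Euclidean losses in every dimension.*

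The next theorem concerns the whole posterior distribution.

**Theorem 3.** *Under the conditions of Theorem 2 with $a<1$,*
$$\sup_{L_0[q]}E\,E_\tau\Big(\sum_{i=1}^n|\theta_i-\theta_{0i}|_A^2\,\Big|\,X\Big)\le q\max\{2T,H(\ell)\}(1+o(1)).$$
*Hence, for any $M_n\to\infty$, the expected posterior probability that $\sum_i|\theta_i-\theta_{0i}|_A^2>M_nqV$ tends to zero uniformly over $L_0[q]$.*

Under the priors of Qin and Ghosh (2024), the conditional covariance of $\theta_i$ is a scalar multiple of $\Sigma$. The posterior mean then has the form
$$\hat\theta_i=g(X_i^\top\Sigma^{-1}X_i)X_i,\qquad g:[0,\infty)\to[0,1]\ \text{nondecreasing}.\tag{4}$$
The monotonicity holds because the posterior of the scalar has a monotone likelihood ratio in $X_i^\top\Sigma^{-1}X_i$. The following bound applies to every such rule.

**Theorem 4.** *Suppose $\log k=o(\ell)$. Every estimator of the form (4), with a deterministic $g$ that may depend on $n,q,\Sigma$ and $A$, satisfies*
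$$R(\hat\theta)\ge q\,w_1\,k\,h^{-1}(2\ell/k)(1+o(1)).$$

**Remark 2.** Take Euclidean loss, and let $\Sigma$ have eigenvalues $j^{-2}$, $1\le j\le k$, with $\log k=o(\ell)$. The minimax error is $2q\ell(1+o(1))$. By Theorem 4, rules of the form (4) can be exactly minimax only if $k=o(\ell)$. Since $h(t)\le t^2/2$, their error exceeds the minimax error by a factor of at least $\sqrt{k/\ell}\,(1+o(1))$. The priors (ii)–(iii) remain exactly minimax.

## 3 Point Estimation under an Unknown Covariance Matrix

In this section $A=I$, and both $q$ and $\Sigma$ are unknown. For a positive semidefinite matrix $W$, let $Q(W,x)$ be the quantity $T+V(x)$ computed from the eigenvalues of $W$.

Order the observations so that $\|X_{(1)}\|\ge\dots\ge\|X_{(n)}\|$, and put
$$\hat\Sigma_j=\frac1n\sum_{r>j}X_{(r)}X_{(r)}^\top,\qquad x_j=\log\frac8{\omega(j)},\qquad \hat Q_j=Q(\hat\Sigma_j,x_j+1).$$
The number $x_j$ depends only on $j/n$, and grows logarithmically as $j/n\to0$. We may therefore fix an absolute constant $c_*\in(0,1)$ such that
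$$16(x_j+1)(4x_j+7)(j/n)^{1/4}\le1\quad\text{whenever } j/n\le c_*.\tag{5}$$
With $n_*=\lfloor c_*n\rfloor$, define the thresholds
$$\hat r_j=x_j\min_{j\le l\le n_*}\frac{\hat Q_l}{x_l}\quad(j\le n_*),\qquad \hat r_j=\hat r_{n_*}\quad(j>n_*).$$
The estimator $\hat\theta^{TH}$ estimates the mean of the row of rank $j$ by $X_{(j)}$ if $\|X_{(j)}\|^2>\hat r_j$, and by zero otherwise.

**Theorem 5.** *Under Euclidean loss, for arbitrary sequences $k$ and $\Sigma$,*
$$R(\hat\theta^{TH})=q\max\{\operatorname{tr}\Sigma,H(\ell)\}(1+o(1)).$$
*Thus $\hat\theta^{TH}$ attains the minimax error of the problem in which $q$ and $\Sigma$ are known.*

**Remark 3.** The theorem allows $k$ to be far larger than $n$, where $\Sigma$ cannot be estimated consistently in operator norm. The thresholds only need an error of $o(\operatorname{tr}\Sigma/\ell)$ in the trace and in Frobenius norm. Trimming achieves this in every dimension.

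## 4 Final Remarks

The exact minimax error for sparse normal mean vectors is $q\max\{T,H(\log(n/q))\}$, whatever the dimension, the covariance matrix and the quadratic loss. Global-local priors attain it adaptively once the local variance is allowed to vary across blocks of principal components.

Our result for unknown $\Sigma$ uses a thresholding rule, and its constant $c_*$ is very small and has not been optimized. We do not know whether a posterior mean has the same property in every dimension. Mahalanobis loss with unknown $\Sigma$, and credible sets in growing dimension, are not treated here.

## Appendix A Lemmas

By rescaling, we assume $w_1=1$. Then $V\ge T\ge1$ and, by Lemma 1, $V\ge2\ell$. We write $|y|_w^2=\sum_jw_jy_j^2$.

The letter $K$ denotes a generic constant depending at most on $\pi$ and $\alpha$, and $K_\epsilon$ may also depend on $\epsilon$. The numbers $\epsilon$ and $\delta$ stay fixed as $n\to\infty$, and are sent to zero afterwards.

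### A.1 Lemmas for the Minimax Error

Let $h^*(y)=-y-\log(1-y)$ for $0\le y<1$, and let $Z\sim N_k(0,I)$. From $h(t)=\int_0^ts(1+s)^{-1}ds$, we have
$$h(t)\ge\frac{t^2}{2(1+t)},\qquad h(rt)\le r^2h(t)\quad(r\ge1).\tag{6}$$

**Lemma 1.** *Let $x>0$.*

*(a) $H(x)=\min_{0<u<1}u^{-1}\{2x+\sum_jh^*(uw_j)\}$. Moreover, $2x\le H(x)\le2x+2\sqrt{Tx}$, and*
$$\sqrt{y/x}\,H(x)\le H(y)\le(y/x)H(x)\qquad(y\ge x).$$

*(b) $P\{|Z|_w^2\ge T+H(x)\}\le e^{-x}$.*

*(c) Every $t$ satisfying the constraints in (1) has $\|t\|\le4x+1$.*

*(d) If $0\le\varphi\le1$ and $E\varphi(Z)\le\omega$, where $0<\omega\le1$, then $E\{\varphi(Z)|Z|_w^2\}\le\omega\{2T+4\log(e/\omega)\}$.*

*Proof.* (a) We have $yt\le h(t)+h^*(y)$, with equality at $t=y/(1-y)$. Summing this with $y=uw_j$ shows that $H(x)$ is at most the stated expression for each $u$. The sum $\sum_jh(uw_j/(1-uw_j))$ increases continuously from $0$ to $\infty$ on $0<u<1$. Equality holds at the point where this sum is $2x$.

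The choice $t=(2x,0,\dots,0)$ gives $H(x)\ge2x$. Since $h^*(y)\le y^2/\{2(1-y)\}$, we have $H(x)\le2x/u+uT/\{2(1-u)\}$. The minimum of this bound is $2x+2\sqrt{Tx}$. The last two inequalities follow from (6) and from the minimum formula, respectively.

(b) Apply Markov's inequality, at the minimizing $u$, to
$$E\exp\{u(|Z|_w^2-T)/2\}=\exp\Big\{\sum_jh^*(uw_j)/2\Big\}.$$

(c) By (6), $\|t\|^2\le4x(1+\|t\|)$, which implies the bound.

(d) We have $Ee^{|Z|_w^2/4}=\prod_j(1-w_j/2)^{-1/2}\le e^{T/2}$. Now use $y\le y_0+4e^{(y-y_0)/4}$ with $y=|Z|_w^2$ and $y_0=2T+4\log(1/\omega)$. ∎

**Lemma 2.** *Fix $0<\epsilon<1/5$. There is a distribution $P^*$ on $\mathbb R^k$ with the following properties. If $\mu\sim P^*$ and $Y\mid\mu\sim N_k(\mu,I)$, then*
$$P\{|\mu|_w^2\ge(1-4\epsilon)H(\ell)\}\to1.$$
*Also, $E\varphi(Y)\to0$ for any tests $0\le\varphi\le1$ with $E\varphi(Z)\le e^{-(1-\epsilon/2)\ell}$.*

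*Proof.* Let $t$ attain $H((1-3\epsilon)\ell)$. Choose $t_*=t_*(\epsilon)$ such that $s\le(1+\epsilon)h(s)$ for $s>t_*$. Take the coordinates of $\mu$ independent, with $\mu_j=\sqrt{t_j}$ if $t_j>t_*$, and $\mu_j\sim N(0,t_j)$ otherwise. By (6),
$$\sum_{t_j\le t_*}t_j^2+\sum_{t_j>t_*}t_j\le K_\epsilon\ell .$$
Thus $|\mu|_w^2$ has variance at most $K_\epsilon\ell$. By Lemma 1(a), its mean is at least $(1-3\epsilon)H(\ell)$, and $H(\ell)\ge2\ell$. Chebyshev's inequality gives the first claim.

Let $\Lambda$ be the density of $Y$ with respect to the law of $Z$. Then $\log\Lambda(Y)$ is a sum of independent terms. The $j$th term has mean $t_j/2$ and variance $t_j$ if $t_j>t_*$. Otherwise it has mean $h(t_j)/2$ and variance $t_j^2/2$. The total mean is at most $(1+\epsilon)(1-3\epsilon)\ell\le(1-2\epsilon)\ell$, and the total variance is at most $K_\epsilon\ell$. Hence
$$E\varphi(Y)\le P\{\log\Lambda(Y)>(1-\epsilon)\ell\}+e^{(1-\epsilon)\ell}E\varphi(Z)\to0.\qquad∎$$

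### A.2 Lemmas for the Global-Local Model

Let $\bar w_b$ be the largest weight in block $b$. Let $\bar T$ and $\bar H$ be the quantities in (1) after every weight in block $b$ is raised to $\bar w_b$.

**Lemma 3.** *(a) For a fixed nonnegative sequence $\gamma_b=o(b^2)$, we have $\sum_b\gamma_b\bar w_b=o(V)$.*

*(b) $\bar T=T+o(V)$ and $\bar H(\ell)=H(\ell)+o(V)$.*

*Proof.* Every weight in block $b-1$ is at least $\bar w_b$, so $\sum_b(b-1)^2\bar w_b\le T$. It follows that $\sum_bb^2\bar w_b\le1+4T\le5T$. For each fixed $b_0$,
$$\sum_b\gamma_b\bar w_b\le\sum_{b\le b_0}\gamma_b+5T\sup_{b>b_0}\gamma_b/b^2 .$$
This proves (a). Also, $T\le\bar T\le T+\sum_b(2b-1)\bar w_b=T+o(V)$.

Let $u$ be the minimizer for $H(\ell)$ in Lemma 1(a), and use $(1-\epsilon)u$ in the formula for $\bar H(\ell)$. The derivative of $h^*$ is at most $1/\epsilon$ on $[0,1-\epsilon]$. Therefore
$$H(\ell)\le\bar H(\ell)\le\frac{H(\ell)}{1-\epsilon}+\frac{\bar T-T}{\epsilon}.\qquad∎$$

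Raising the weights increases the loss and leaves the posterior unchanged. By Lemma 3(b), it is enough to prove the upper bounds in Theorems 2 and 3 for weights that are constant on blocks. We assume this for the rest of this subsection.

Consider one row, and drop the index $i$. Put $c=a+\alpha$ and
$$t_b=\tau\lambda^2\phi_b,\qquad s=\sum_bt_b,\qquad \kappa_b=(1+t_b)^{-1},\qquad S_b=\|Y_b\|^2 .$$
Given $t$ and $Y$, the block $\mu_b$ is $N((1-\kappa_b)Y_b,(1-\kappa_b)I)$. The likelihood of $t_b$ is
$$\mathcal L_b(t_b)=\kappa_b^{k_b/2}e^{-\kappa_bS_b/2}.$$
We measure excessive shrinkage in block $b$ by
$$v_b=(\kappa_bS_b/k_b-1)_+,\qquad d_b=k_bh(v_b)/2 .$$
Both are nonincreasing in $t_b$. By (6) and $k_b\le b^2$,
$$k_bv_b\le4d_b+2b\sqrt{d_b}.\tag{7}$$
Note also that $\alpha b^{-4}/2\le\alpha_b\le\alpha b^{-4}$.

Let $\widetilde\Pi$ be the product probability measure on $(0,\infty)^B$ whose $b$th factor has density
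$$g_b(t)\propto t^{\alpha_b-1}(1+t)^{-c}\mathcal L_b(t).$$
Its expectation is denoted by $\widetilde E$. The next lemma compares the posterior with $\widetilde\Pi$, with a constant that does not depend on the number of blocks.

**Lemma 4.** *Let $\rho(s)=\{(1+s)/(\tau+s)\}^c$. For every $Y$, every $\tau\le1$ and every coordinatewise nonincreasing function $F(t)\ge0$,*
$$E_\tau(F\mid Y)\le K\widetilde E(F\rho).$$

*Proof.* The prior density of $t$ is proportional to $f(s)\prod_bt_b^{\alpha_b-1}$, where $f(s)=\tau^{-a-1}s^{1-\alpha}\pi(s/\tau)$. By (I), $f(s)\le M(\tau+s)^{-c}$ for all $s$, and $f(s)\ge ms^{-c}$ for $s\ge\tau$. Therefore
$$m\mathbb 1\{t_1\ge1\}\le(1+s)^cf(s)\le M\rho(s).$$
The posterior density with respect to $\widetilde\Pi$ is proportional to $(1+s)^cf(s)\psi(t)$, where
$$\psi(t)=(1+s)^{-c}\prod_b(1+t_b)^c .$$
The function $\psi$ is coordinatewise nondecreasing, and it is $\widetilde\Pi$-integrable because $c>\alpha$. The function $\rho$ is nonincreasing.

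We use the inequality of Harris (1960). Under a product probability measure, two nonnegative functions that are coordinatewise monotone in the same direction satisfy $E(F_1F_2)\ge EF_1\,EF_2$. The inequality is reversed when the directions are opposite. It gives
$$E_\tau(F\mid Y)\le\frac{M\widetilde E(F\rho\psi)}{m\widetilde E(\mathbb 1\{t_1\ge1\}\psi)}\le\frac{M\widetilde E(F\rho)}{m\widetilde\Pi(t_1\ge1)} .$$
Since $e^{-\kappa_1S_1/2}$ is nondecreasing in $t_1$, the probability in the denominator is smallest at $S_1=0$. There it is bounded below by a positive constant, because $k_1=1$ and $\alpha/2\le\alpha_1\le\alpha$. ∎

**Lemma 5.** *For every $Y$ and $0<\epsilon\le1/2$,*
$$e^{(1-\epsilon)d_b}g_b(t)\le K_\epsilon b^2t^{\alpha_b-1}\quad(0<t\le1),\qquad \widetilde Ee^{d_b/2}\le Kb^6 .$$

*Proof.* Put $y=1+t$ and $\hat y=\max(1,S_b/k_b)$, so that $1+v_b=\max(1,\hat y/y)$. The likelihood attains its maximum $\hat{\mathcal L}$ at $y=\hat y$. Direct calculation gives $\mathcal L_b(t)\le\hat{\mathcal L}e^{-d_b}$, with equality for $y\le\hat y$.

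On the interval $\hat y\le y\le\hat y(1+1/k_b)$, we have $\mathcal L_b\ge e^{-1/2}\hat{\mathcal L}$ and $t^{\alpha_b-1}y^{-c}\ge(2\hat y)^{\alpha_b-1-c}$. The normalizing integral of $g_b$ is thus at least $\hat{\mathcal L}\hat y^{\alpha_b-c}/(Kk_b)$. Hence
$$g_b(t)\le Kb^2\,\hat y^{c-\alpha_b}y^{-c}\,t^{\alpha_b-1}e^{-d_b}.$$
Since $1+v\le2+2h(v)$, we have $\hat y/y\le4(1+d_b)$. The first claim follows.

For the second claim, the range $t\le1$ contributes at most $Kb^2/\alpha_b\le Kb^6$. The range $y\ge\hat y$, where $d_b=0$, contributes at most one. If $2<y<\hat y$, then $t^{\alpha_b-1}\le2y^{\alpha_b-1}$, so
$$e^{d_b/2}g_b(t)\le Kb^2\,\hat y^{-1}(\hat y/y)^{c+1}e^{-d_b/2}\le Kb^2/\hat y .$$
This last range contributes at most $Kb^2$. ∎

For $\nu\in\{0,1\}$, put $V_\nu=\max\{(1+\nu)T,H(\ell)\}$ and
$$G=\sum_b\bar w_bk_bv_b,\qquad \Psi=(1+\nu)\sum_b\bar w_bk_b(1-\kappa_b)+G .$$
The following bound holds for each data vector, so it can be applied with a data-dependent $\tau$.

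**Lemma 6.** *Uniformly over $Y\in\mathbb R^k$, $0<\tau\le1$ and $z\ge\ell$ such that $z\ge\min\{a\log(1/\tau),U(Y)\}$,*
$$E_\tau(\Psi\mid Y)\le\frac z\ell V_\nu(1+o(1)).$$

*Proof.* Fix $0<\delta<1$. If $s\le\delta$, then $1-\kappa_b\le\delta$ for all $b$. Considering $s\le\delta$ and $s>\delta$ separately, we obtain
$$\Psi\le\frac z\ell V_\nu+2\delta T+G\mathbb 1\{s>\delta\}+\Big(G-\frac z\ell H(\ell)\Big)_+\mathbb 1\{s\le1\}.\tag{8}$$
We bound the last two terms in turn.

*The term on $s>\delta$.* On this set, $\rho(s)\le(2/\delta)^c$. The two density bounds in the proof of Lemma 4, followed by Harris's inequality, give
$$E_\tau(G\mathbb 1\{s>\delta\}\mid Y)\le\frac{M(2/\delta)^c\widetilde E(G\psi)}{m\widetilde E(\mathbb 1\{t_1\ge1\}\psi)}\le K\delta^{-c}\widetilde EG .$$
Lemma 5 and Jensen's inequality give $\widetilde Ed_b\le K\log(2b)$. By (7) and Lemma 3(a),
$$\widetilde EG\le K\sum_b\bar w_b\,b\log(2b)=o(V).$$

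*The term on $s\le1$.* Let $J=\{b\le B:b\le z^{3/4}\}$ and $D=\sum_{b\in J}d_b$. We claim that
$$E_\tau(d_b\mid Y)\le K(z+\log b)\ \text{ for all }b,\qquad E_\tau\{(D-z)_+\mathbb 1\{s\le1\}\mid Y\}=o(z).\tag{9}$$

Suppose first that $U(Y)\le z$. Each $d_b$ is largest at $t_b=0$. Hence $d_b\le z+2\log b$ and $D\le z+2\sum_{b\in J}\log b=z+o(z)$. This gives (9).

Suppose instead that $a\log(1/\tau)\le z$. Then $\rho\le\tau^{-c}\le e^{cz/a}$. Lemmas 4 and 5 give $E_\tau(e^{d_b/2}\mid Y)\le Kb^6e^{cz/a}$, and the first part of (9) follows by Jensen's inequality.

For the second part, apply Lemma 4 to the nonincreasing function $F=e^{(1-\epsilon)D}\mathbb 1\{s\le1\}$. On $s\le1$, every $t_b$ is at most one and $\rho\le2^c(\tau+\sum_{b\in J}t_b)^{-c}$. Put $\alpha_J=\sum_{b\in J}\alpha_b$. Lemma 5 and Dirichlet's integral give
$$\begin{aligned}E_\tau(F\mid Y)&\le K\prod_{b\in J}(K_\epsilon b^2)\int_{(0,\infty)^J}\Big(\tau+\sum_{b\in J}t_b\Big)^{-c}\prod_{b\in J}t_b^{\alpha_b-1}\,dt\\&=K\tau^{\alpha_J-c}\,\frac{\Gamma(c-\alpha_J)}{\Gamma(c)}\prod_{b\in J}\{K_\epsilon b^2\Gamma(\alpha_b)\}.\end{aligned}$$
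Here $c-\alpha_J=a+\sum_{b\notin J}\alpha_b=a+o(1)$. Also $\Gamma(\alpha_b)\le1/\alpha_b$, so the product is at most $\exp(K_\epsilon z^{3/4}\log z)$. Thus $E_\tau(F\mid Y)\le e^{z+o(z)}$. Using $y_+\le e^y$, we get
$$E_\tau\big[\{(1-\epsilon)D-(1+\epsilon)z\}_+\mathbb 1\{s\le1\}\mid Y\big]\le e^{-\epsilon z+o(z)} .$$
The second expectation in (9) is therefore eventually at most $(2\epsilon z+1)/(1-\epsilon)$. Since $\epsilon$ is arbitrary, (9) is proved.

Consider the vector with entries $v_b$ on each block $b\in J$, and zero elsewhere. It satisfies the constraints in (1) with $x=D$. By Lemma 1(a),
$$\sum_{b\in J}\bar w_bk_bv_b\le H(D)\le\frac{z+(D-z)_+}{\ell}H(\ell).$$
For $b\notin J$, we have $z<b^{4/3}$. Then (7) and (9) give $E_\tau(k_bv_b\mid Y)\le Kb^{5/3}$. By Lemma 3(a), these blocks contribute $o(V)$ to $E_\tau(G\mid Y)$.

The last term of (8) thus has posterior expectation $(z/\ell)\,o(V)$. Letting $\delta\to0$ completes the proof. ∎

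Now let $Y=\mu_0+Z$, and define
$$\mathcal E_\nu(\tau)=E_\tau\Big[\sum_b\bar w_b\big\{\|(1-\kappa_b)Y_b-\mu_{0b}\|^2+\nu k_b(1-\kappa_b)\big\}\,\Big|\,Y\Big].$$
By Jensen's inequality, $\mathcal E_0(\tau)$ bounds the loss of the posterior mean. The quantity $\mathcal E_1(\tau)$ equals $E_\tau(|\mu-\mu_0|_w^2\mid Y)$.

**Lemma 7.** *(a) For each fixed $0<\epsilon<1$, there is a random variable $\xi\ge0$, not depending on $\tau$, such that*
$$(1-\epsilon)\mathcal E_\nu(\tau)\le E_\tau(\Psi\mid Y)+\xi,\qquad \sup_{\mu_0}E\xi=o(V).$$

*(b) If $\mu_0=0$ and $a<2-\nu$, then for $0<\omega\le1$,*
$$E\sup_{\tau^a\le\omega}\mathcal E_\nu(\tau)\le K\omega\{T+\log(e/\omega)\}.$$

*Proof.* (a) Put $e_b=\|(1-\kappa_b)Y_b-\mu_{0b}\|=\|Z_b-\kappa_bY_b\|$. Expanding the square gives
$$e_b^2=k_b(1-\kappa_b)+\kappa_b(\kappa_bS_b-k_b)+(1-2\kappa_b)(\|Z_b\|^2-k_b)-2\kappa_bZ_b^\top\mu_{0b}.$$
The second term is at most $k_bv_b$.

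Write $Z_b^\top\mu_{0b}=\zeta_b\|\mu_{0b}\|$ with $\zeta_b\sim N(0,1)$. The triangle inequality gives $\kappa_b\|\mu_{0b}\|\le e_b+\|Z_b\|$. The last term is therefore at most $\epsilon e_b^2+\zeta_b^2/\epsilon+2\|Z_b\||\zeta_b|$. The stated inequality holds with
$$\xi=\sum_b\bar w_b\Big\{\big|\|Z_b\|^2-k_b\big|+2\|Z_b\||\zeta_b|+\zeta_b^2/\epsilon\Big\}.$$
By Lemma 3(a), $E\xi\le\sum_b\bar w_b(4b+1/\epsilon)=o(V)$.

(b) Let $\Lambda_t=\prod_b\mathcal L_b(t_b)/\mathcal L_b(0)$. Under the prior, $E\sum_bk_b\phi_b\le\sum_bb^{-2}<2$. Also $\Lambda_t\ge\exp(-\lambda^2\sum_bk_b\phi_b/2)$. By Jensen's inequality, the prior mean of $\Lambda_t$ is at least $\int e^{-u}\pi(u)\,du>0$, for every $Y$.

The prior density of $s$ is at most $M\tau^as^{-a-1}$. Let $\mathcal M$ be the product of $s^{-a-1}ds$ and the Dirichlet law of $\phi$. The posterior is then bounded by the measure $K\tau^a\Lambda_t\,d\mathcal M$. Splitting at $s=1$ gives
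$$\sup_{\tau^a\le\omega}\mathcal E_\nu(\tau)\le K\omega F_1+(|Y|_w^2+T)\min\{1,K\omega F_2\},$$
where
$$F_1=\int_{s\le1}\sum_b\{(1-\kappa_b)^2S_b+\nu k_b(1-\kappa_b)\}\Lambda_t\,d\mathcal M,\qquad F_2=\int_{s>1}\Lambda_t\,d\mathcal M .$$
When $\mu_0=0$, we have $E\Lambda_t=1$ and $E(S_b\Lambda_t)=k_b(1+t_b)$. Hence $EF_2=1/a$, and
$$EF_1\le\int_{s\le1}\sum_bk_b(t_b^2+\nu t_b)\,d\mathcal M\le2\int_0^1(s^2+\nu s)s^{-a-1}ds<\infty .$$
Lemma 1(d), applied to $\min\{1,K\omega F_2\}$ divided by a suitable constant, completes the proof. ∎

### A.3 Lemmas for the Data-Dependent Tuning

**Lemma 8.** *Let $p_i$ be a function of row $i$ such that $P(p_i\le y)\le y$ for all $y\in[0,1]$ whenever $\theta_{0i}=0$. Define $\hat q$ by (3). Let $q_i^*$ be the larger of $q$ and the value of $\hat q$ obtained on replacing $p_i$ by zero, and put $\omega_i=\omega(q_i^*)$. Then $q_i^*\ge\hat q$, and $q_i^*$ is independent of row $i$. Uniformly over $L_0[q]$,*
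$$\sum_{i=1}^nE[\omega_i\{T+\log(e/\omega_i)\}]=o(qV).$$

*Proof.* The first two statements follow from the definition.

If $q_i^*=j\ge4q$, then at least $j-q-1\ge j/2$ of the null rows other than row $i$ have $p$-values at most $j/(8n)$. The number of such rows is a sum of independent indicators with mean at most $j/8$. Chernoff's bound gives $P(q_i^*=j)\le(e/4)^{j/2}$. Hence $E(q_i^*)^2\le Kq^2$.

For $1\le j\le n$, we have $\ell\le(1+j/q)\log(en/j)$ and $\log\{e/\omega(j)\}\le2\log(en/j)$. Therefore
$$n\omega(j)\big[T+\log\{e/\omega(j)\}\big]\le\frac T\ell\,j\Big(1+\frac jq\Big)+2j .$$
The sum in the lemma is at most $Kq(1+T/\ell)=o(qV)$. ∎

For the last lemma, take $A=I$. Put $\varepsilon_i=X_i-\theta_{0i}$ and $\widetilde\Sigma=n^{-1}\sum_i\varepsilon_i\varepsilon_i^\top$, and define
$$\Delta=\|\widetilde\Sigma-\Sigma\|_F+|\operatorname{tr}\widetilde\Sigma-T|,\qquad \Xi=\Big(n^{-1}\sum_i\|\varepsilon_i\|^4\Big)^{1/2}.$$

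**Lemma 9.** *For every array in $L_0[q]$ and every $j\ge q$,*
$$|\hat Q_j-Q(\Sigma,x_j+1)|\le(4x_j+7)\big(\Delta+3\Xi\sqrt{j/n}\big).$$
*Moreover, $E\Delta\le KT/\sqrt n$ and $E\Xi\le2T$. The event $\Omega=\{\Delta\le2Tn^{-1/4},\ \Xi\le2T\}$ satisfies $P(\Omega^c)\le Kn^{-4}$.*

*Proof.* By the Cauchy–Schwarz inequality, the sum of any $j$ of the $\|\varepsilon_i\|^2$ is at most $\Xi\sqrt{nj}$.

Call the $j$ largest rows deleted. The matrix $n(\hat\Sigma_j-\widetilde\Sigma)$ is the sum of $X_iX_i^\top$ over the undeleted signal rows, minus the sum of $\varepsilon_i\varepsilon_i^\top$ over the rows that are deleted or are signals. The second sum has trace at most $2\Xi\sqrt{nj}$.

Since $j\ge q$, there are at least as many deleted null rows as undeleted signal rows. Each of the former has norm at least that of each of the latter. Thus the first sum has trace at most $\Xi\sqrt{nj}$. It follows that both $\|\hat\Sigma_j-\Sigma\|_F$ and $|\operatorname{tr}\hat\Sigma_j-T|$ are at most $\Delta+3\Xi\sqrt{j/n}$.

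By the Hoffman–Wielandt inequality, the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. With Lemma 1(c), this gives
$$|Q(W,x)-Q(\Sigma,x)|\le2|\operatorname{tr}W-T|+(4x+1)\|W-\Sigma\|_F ,$$
and the first claim follows.

For independent, identically distributed $\eta_i$ in a Hilbert space, the Marcinkiewicz–Zygmund inequality gives
$$E\Big\|n^{-1}\sum_i(\eta_i-E\eta_i)\Big\|^{16}\le Kn^{-8}E\|\eta_1\|^{16},$$
with an absolute constant (see Ledoux and Talagrand, 1991). Apply it to $\varepsilon_i\varepsilon_i^\top$, $\|\varepsilon_i\|^2$ and $\|\varepsilon_i\|^4$. Minkowski's inequality gives $E\|\varepsilon_i\|^{2r}\le T^rE(\chi_1^2)^r$ for $r\ge1$, and in particular $E\|\varepsilon_i\|^4\le3T^2$. The remaining claims follow from Jensen's and Markov's inequalities. ∎

## Appendix B Proofs of the Theorems

### B.1 Proofs for Section 2

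**Proof of Theorem 1.** Choose $C$ satisfying (II). The problem becomes that of estimating $\mu_i$ from $Y_i\sim N_k(\mu_i,I)$ under the loss $|\cdot|_w^2$. The upper bound is established in the proof of Theorem 2 below. Here we prove the lower bound.

Give the first $q$ means independent $N_k(0,vI)$ priors, and set the other means to zero. The Bayes risk is $qTv/(1+v)$. Letting $v\to\infty$ shows that every estimator has $R\ge qT$.

It remains to show that $R\ge qH(\ell)(1+o(1))$. We may assume $R\le qH(\ell)$. Choose a set $\mathcal S$ of $q-1$ indices uniformly, and then choose an index $I$ uniformly outside $\mathcal S$. Draw the means on $\mathcal S$ independently from the distribution $P^*$ of Lemma 2. Under $\mathbb P_0$, all other means are zero. Under $\mathbb P_1$, the mean $\mu_I$ is instead a further independent draw from $P^*$.

Under $\mathbb P_0$, the index $I$ is uniform on the complement of $\mathcal S$, given $\mathcal S$, the means and the data. Under $\mathbb P_1$, it is uniform on $\mathcal S\cup\{I\}$, given that set, the means and the data. Hence
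$$\mathbb E_0|\hat\mu_I|_w^2\le\frac R{n-q+1},\qquad \mathbb E_1|\hat\mu_I-\mu_I|_w^2\le\frac Rq .\tag{10}$$

By (10), the event $|\hat\mu_I|_w^2>\epsilon^2H(\ell)$ has $\mathbb P_0$-probability at most $2e^{-\ell}/\epsilon^2$ for large $n$. The collection $(\mathcal S,I,\{Y_i\}_{i\ne I})$ has the same law under both measures, and is independent of $Y_I$. The event thus defines a randomized test based on $Y_I$. By Lemma 2, its $\mathbb P_1$-probability tends to zero.

Consequently, with $\mathbb P_1$-probability tending to one,
$$|\hat\mu_I-\mu_I|_w\ge(\sqrt{1-4\epsilon}-\epsilon)\sqrt{H(\ell)} .$$
Apply the second inequality in (10), and let $\epsilon\to0$. ∎

**Proof of Theorems 2 and 3.** Let $\mathcal E_{\nu,i}$ denote $\mathcal E_\nu$ for row $i$. We show that, when $a<2-\nu$,
$$\sup_{L_0[q]}\sum_iE\,\mathcal E_{\nu,i}(\tau)\le qV_\nu(1+o(1)).\tag{11}$$
The case $\nu=0$, together with the lower bound just proved, gives Theorem 2 and completes the proof of Theorem 1. The case $\nu=1$ and Markov's inequality give Theorem 3.

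*Deterministic $\tau$.* By Lemma 7(b) and (2), the null rows contribute at most $Kn\tau^a(T+\ell)=o(qV)$. For a signal row, apply Lemma 7(a), and Lemma 6 with $z=\max\{\ell,a\log(1/\tau)\}$. That row contributes at most $(1-\epsilon)^{-1}V_\nu(1+o(1))$. This proves (11).

*Estimated $\tau$.* We first check the condition of Lemma 8. For a null row, let
$$d_b^0=\frac{k_b}2h\big((S_b/k_b-1)_+\big).$$
These variables are independent. Lemma 1(b), with $k_b$ unit weights, gives $P(d_b^0\ge x)\le e^{-x}$. For $0<\beta<1$, it follows that
$$Ee^{\beta U}\le\prod_b\Big(1+\frac{\beta}{(1-\beta)b^2}\Big)\le e^{2/(1-\beta)} .$$
Taking $\beta=1-x^{-1/2}$ gives $P(U\ge x)\le e^{3\sqrt x-x}$ for $x>1$. The function $e^{3\sqrt x-x}$ is at least one on $[0,9]$ and is decreasing afterwards. Hence $P(p_i\le y)\le y$.

The function $\omega$ is increasing, so $\hat\tau^a\le\omega_i$ for every $i$. For a null row $i$, apply Lemma 7(b) conditionally on the other rows, with $\omega=\omega_i$. By Lemma 8, the null rows together contribute $o(qV)$.

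Now rank all rows by increasing $p_i$, breaking ties arbitrarily. The $r$th signal row in this order has overall rank $j\ge r$. If $j\le\hat q$, then
$$a\log(1/\hat\tau)\le\log\{1/\omega(r)\}=\log(n/r)+\log\log(en/r).$$
If $j>\hat q$, then $p_{(j)}>j/(8n)$, so that row satisfies
$$U-3\sqrt U<\log(8n/r).$$
Since $\log(n/r)\ge\ell\to\infty$, there is a deterministic sequence $\eta_n\to0$, with $\eta_n\ge0$, such that Lemma 6 applies in both cases with $z=(1+\eta_n)\log(n/r)$. Finally, $q!\ge(q/e)^q$ gives
$$\sum_{r=1}^q\log(n/r)\le q(\ell+1).\tag{12}$$
The sum of $E_{\hat\tau}(\Psi\mid Y_i)$ over the signal rows is therefore at most $qV_\nu(1+o(1))$, for every realization of the data. Lemma 7(a) now gives (11). ∎

**Proof of Theorem 4.** With $C$ satisfying (II), the estimator becomes $g(\|Y_i\|^2)Y_i$. Put $r=kh^{-1}(2\ell/k)$, which is $H(\ell)$ for unit weights. By Lemma 1(a) and (c),
$$2\ell\le r\le\sqrt k(4\ell+1).$$
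Thus $r\to\infty$ and $\log r=o(\ell)$.

We may assume $R\le qr$. At the zero array, spherical symmetry and the monotonicity of $g$ give
$$R\ge nE\{g(\|Z\|^2)^2Z_1^2\}=\frac nkE\{g(\|Z\|^2)^2\|Z\|^2\}\ge nEg(\|Z\|^2)^2 .$$
The test $\mathbb 1\{g(\|Y\|^2)>\epsilon\}$ therefore has level at most $re^{-\ell}/\epsilon^2$. By Lemma 2 with unit weights, its average power under $P^*$ tends to zero. Its power is a nondecreasing function of $\|\mu\|$. By the first part of Lemma 2, the power also tends to zero at
$$\mu=\big(\sqrt{(1-4\epsilon)r},0,\dots,0\big)^\top .$$

Give $q$ rows this mean. For each of them, with probability tending to one, $g\le\epsilon$ and the first noise coordinate is at most $\sqrt r$ in absolute value. The error in the first coordinate is then at least $\{(1-\epsilon)\sqrt{1-4\epsilon}-\epsilon\}\sqrt r$. Sum the squared errors over the rows, and let $\epsilon\to0$. ∎

### B.2 Proof for Section 3

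**Proof of Theorem 5.** The lower bound is Theorem 1. The estimator is scale equivariant, so we may assume $w_1=\lambda_{\max}(\Sigma)=1$. Take $n$ large enough that $q\le n_*$.

Both $x_j$ and the eigenvalues of $\hat\Sigma_j$ are nonincreasing in $j$. Hence so is $\hat Q_j$, and the definition of the thresholds gives
$$\hat r_j\le\frac{x_{j\wedge q}}{x_q}\hat Q_q\qquad(1\le j\le n).\tag{13}$$

*Null rows.* On $\Omega$, Lemma 9 and (5) give, for $q\le l\le n_*$,
$$\hat Q_l\ge T+V(x_l+1)-\frac T{2(x_l+1)}\ge T+\Big(1-\frac1{2(x_l+1)}\Big)H(x_l+1)\ge T+H(x_l).$$
The last step uses the square-root inequality in Lemma 1(a). By monotonicity, $\hat Q_l\ge T+H(x_{l\vee q})$ for all $l\le n_*$.

If $j\le l$, then $1\le x_{j\vee q}/x_{l\vee q}\le x_j/x_l$. Using Lemma 1(a) again, we obtain on $\Omega$
$$\hat r_j\ge T+H(x_{j\vee q}).\tag{14}$$
This holds first for $j\le n_*$, and then for $j>n_*$ because $x_j\le x_{n_*}$.

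For this proof only, let $p_i$ be the upper tail probability of the distribution of $\|\varepsilon_1\|^2$, evaluated at $\|X_i\|^2$. Define $\hat q$, $q_i^*$ and $\omega_i$ from these $p$-values, as in Lemma 8.

Suppose that $\Omega$ occurs, and that row $i$ has rank $j$ and is kept. By (14) and Lemma 1(b),
$$p_i=p_{(j)}\le\omega(j\vee q)/8 .$$
If $j>q$, this gives $p_{(j)}\le j/(8n)$, so $j\le\hat q$. In either case, $j\vee q\le q_i^*$, and hence $p_i\le\omega_i$.

Apply Lemma 1(d) conditionally on the other rows, and use the Cauchy–Schwarz inequality on $\Omega^c$. By Lemmas 8 and 9, the null rows contribute at most
$$K\sum_iE[\omega_i\{T+\log(e/\omega_i)\}]+\sqrt3\,nT\,P(\Omega^c)^{1/2}=o(qV).$$

*Signal rows.* Put $\zeta_i=\varepsilon_i^\top\theta_{0i}/\|\theta_{0i}\|$ and
$$\xi_i=\big|\|\varepsilon_i\|^2-T\big|+\zeta_i^2/\epsilon .$$
Then $E\xi_i\le\sqrt{2T}+1/\epsilon=o(V)$.

If row $i$ is kept, its loss is $\|\varepsilon_i\|^2\le T+\xi_i$. If it is set to zero, its loss is $\|\theta_{0i}\|^2$, and
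$$\|\theta_{0i}\|^2=\|X_i\|^2-\|\varepsilon_i\|^2-2\|\theta_{0i}\|\zeta_i\le\|X_i\|^2-T+\xi_i+\epsilon\|\theta_{0i}\|^2 .$$

The $r$th largest signal row has overall rank at least $r$. By (13), its loss multiplied by $1-\epsilon$ is at most
$$\max\Big\{T,\frac{x_r}{x_q}\hat Q_q-T\Big\}+\xi_i\le V+|\hat Q_q-T-V|+\Big(\frac{x_r}{x_q}-1\Big)\hat Q_q+\xi_i .\tag{15}$$

Uniformly in $r\le q$, we have $x_r=\log(n/r)(1+o(1))$. By (12), $\sum_{r\le q}(x_r/x_q-1)=o(q)$. By Lemma 1(a), $Q(\Sigma,x_q+1)=(T+V)(1+o(1))$. Lemma 9 then gives
$$E|\hat Q_q-T-V|\le K\ell e^{-\ell/2}T+o(V)=o(V).$$
Summing (15) and taking expectations, the signal rows contribute at most $(1-\epsilon)^{-1}qV(1+o(1))$. Letting $\epsilon\to0$ completes the proof. ∎
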